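# A Short Proof of the Robust Risk Bound for Sparse Target Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the robust risk bound of Anonymous (2026) for domain adaptation in which some label levels have no target data. The original proof uses three lemmas and passes through two auxiliary source risks. We give a direct proof, with the same hypotheses and constants, based on one observation: each ambiguity set lies between two Wasserstein balls centered at an observed target distribution. The inner ball gives the first inequality of the theorem. The outer ball gives the second after a single integration. The same argument bounds the true target risk without any source–target discrepancy term, and an example shows that both bounds are attained.

## 1 Introduction

Domain adaptation bounds control the risk on an unobserved distribution by the risk on an observed one, plus a measure of their difference (Ben-David et al., 2010). In *sparse target calibration* (Anonymous, 2026), the unobserved distributions are the target conditionals at label levels where no data were collected. The main theorem of that work, its Theorem 2, bounds the true risk by a distributionally robust risk. It then bounds the robust risk by calibration error, source–target discrepancy, and a coverage term. The CaDRA training objective is derived from this result.

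The original proof connects a calibration level to an unseen level through the source domain twice. The first pass compares distances, to show that the ambiguity set contains the true distribution. The second compares risks, one link at a time, to bound the worst case over the set.

One pass is enough. We estimate the distance from the center of the ambiguity set to the observed target distribution, and move the center there before introducing the loss. Both inequalities follow from this change of center.

This note provides:

- A proof of the full theorem that needs no intermediate lemmas, source risks, or duality. Its only fact about the Wasserstein distance, beyond the definition, is the triangle inequality.
- A smaller bound on the true risk, read off from the same proof, and an example with equality in both bounds.

## 2 Related Work

**Sparse target calibration.** The setting and Theorems 1 and 2 below are due to Anonymous (2026), whose numbering we keep. Appendices A–C of that paper contain the only earlier proof of Theorem 2 that we know. That proof is already elementary. Our contribution is to remove steps from it, as itemized in Section 5.1.

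**Wasserstein risk bounds.** Comparing the risks of a Lipschitz predictor through a Wasserstein distance is standard in domain adaptation (Shen et al., 2018). Wang et al. (2022, Lemma 1) do so by integrating a pointwise inequality in the feature and the label against a coupling. We use the same device and write it out in full.

**Distributionally robust optimization.** The worst-case risk over a Wasserstein ball exceeds the risk at its center by at most the Lipschitz constant times the radius (Kuhn et al., 2019, Theorem 5). Changing the center is also a familiar step. It appears in the proof of Theorem 1 of Nietert et al. (2023), and Guo (2026, Section 6.6) studies stability in the center and radius. The closest general statement is Proposition 1 of Lee & Raginsky (2018), which compares the worst-case risk with the risk of any member of the ball at the price of twice the radius. Applied here, it gives the coverage constant $1+2L_H(L_s+L_t)$, which is larger than the one required. We keep track of how far the center moves and recover the exact constant. None of these results is invoked in our proof.

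## 3 Problem Formulation

Let $\mathcal C\subset\mathbb R$ be a finite set of label levels, with weights $\pi_c\ge0$ summing to one. It is partitioned into a nonempty set $\mathcal A$ of calibration levels and a set $\mathcal U$ of unseen levels. Fix a prediction head $H_s:\mathbb R^d\to\mathbb R$ and an adapter $\phi$. At level $c$, the source representation has law $P_s^c$ and the adapted target representation has law $Q_\phi^c$. The target risks are

$$
\mathcal R_t(c;\phi)=\mathbb E_{Z\sim Q_\phi^c}|H_s(Z)-c|,
\qquad
\mathcal R_t^{\rm all}(\phi)=\sum_{c\in\mathcal C}\pi_c\,\mathcal R_t(c;\phi).
$$

Assign to each $u\in\mathcal U$ a closest level $a(u)\in\mathcal A$, breaking ties arbitrarily, and put

$$
\beta_a=\sum_{u\in\mathcal U:\,a(u)=a}\pi_u,
\qquad
\alpha_a=\pi_a+\beta_a,
\qquad
\rho(\mathcal A)=\sum_{u\in\mathcal U}\pi_u|u-a(u)|.
$$

As in Anonymous (2026), every law on $\mathbb R^d$ considered here has a finite first moment. The distance $W_1(P,Q)$ is the infimum of $\mathbb E\|Z-Z'\|_2$ over all couplings $(Z,Z')$ of $P$ and $Q$. Its closed balls are

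$$
B(P,r)=\{Q:W_1(Q,P)\le r\}.
$$

We use the triangle inequality $W_1(P,R)\le W_1(P,Q)+W_1(Q,R)$ (Villani, 2003, Theorem 7.3), as does the original proof. To recall why it holds, take a coupling of $P,Q$ and a coupling of $Q,R$. Draw $Y\sim Q$, and then draw $X$ and $Z$ from the two conditional laws given $Y$. Integrate $\|X-Z\|_2\le\|X-Y\|_2+\|Y-Z\|_2$ and take the infimum over both couplings.

## 4 Distributionally Robust Bounds

### 4.1 Regularity Assumptions

The hypotheses are those of Anonymous (2026). For constants $L_H,L_s,L_t\ge0$, all $z,z'\in\mathbb R^d$, and all $c,c'\in\mathcal C$,

$$
|H_s(z)-H_s(z')|\le L_H\|z-z'\|_2, \tag{1}
$$

$$
W_1(P_s^c,P_s^{c'})\le L_s|c-c'|, \tag{2}
$$

$$
W_1(Q_\phi^c,Q_\phi^{c'})\le L_t|c-c'|. \tag{3}
$$

### 4.2 Ambiguity at Unseen Levels

The robust formulation is motivated by a lower bound. Let $\mathfrak Q(L_t)$ consist of the families $\mathbf Q=(Q^c)_{c\in\mathcal C}$ that satisfy Eq. (3). An estimator $\widehat{\mathbf Q}$ receives all source laws and the laws $(Q^a)_{a\in\mathcal A}$, and returns laws $(\widehat Q^u)_{u\in\mathcal U}$.

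**Theorem 1** (Coverage lower bound; Anonymous, 2026)**.**

$$
\inf_{\widehat{\mathbf Q}}\ \sup_{\mathbf Q\in\mathfrak Q(L_t)}\ \sum_{u\in\mathcal U}\pi_uW_1(\widehat Q^u,Q^u)\ \ge\ L_t\,\rho(\mathcal A).
$$

The main theorem does not depend on this result. Appendix C proves it for completeness.

### 4.3 Ambiguity Sets and the Main Theorem

The ambiguity set at $u\in\mathcal U$ is the source-centered ball

$$
\mathbb B_\phi(u)=B\Big(P_s^u,\ \Delta_\phi(a(u))+(L_s+L_t)|u-a(u)|\Big),
\qquad
\Delta_\phi(c)=W_1(Q_\phi^c,P_s^c).
$$

The corresponding robust risk is

$$
\mathcal R_t^{\rm robust}(\phi)=\sum_{a\in\mathcal A}\pi_a\mathcal R_t(a;\phi)+\sum_{u\in\mathcal U}\pi_u\sup_{Q\in\mathbb B_\phi(u)}\mathbb E_{Z\sim Q}|H_s(Z)-u|.
$$

**Theorem 2** (Robust risk bound; Anonymous, 2026)**.** *Assume Eqs. (1)–(3), and let $\kappa_{\rm cov}=1+L_H(2L_s+L_t)$. Then*

$$
\mathcal R_t^{\rm all}(\phi)\le\mathcal R_t^{\rm robust}(\phi)\le
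\sum_{a\in\mathcal A}\alpha_a\mathcal R_t(a;\phi)
+2L_H\sum_{a\in\mathcal A}\beta_a\Delta_\phi(a)
+\kappa_{\rm cov}\,\rho(\mathcal A). \tag{4}
$$

Appendix A contains the complete proof, which also accounts for the constants. Write $a=a(u)$. The center $P_s^u$ may be as far as $\Delta_\phi(a)+L_s|u-a|$ from the observed law $Q_\phi^a$. This offset is paid once in the radius and once more on moving the center back to $Q_\phi^a$. Hence $\Delta_\phi$ and $L_s$ carry a factor of two, while $L_t$ does not.

## 5 Comparison and Consequences

### 5.1 Comparison with the Original Proof

Table 1: Ingredients of the two proofs of Theorem 2.

| | Anonymous (2026) | Appendix A |
|---|---|---|
| Triangle inequality for $W_1$ | used | used |
| Intermediate lemmas | three | none |
| Lipschitz continuity of $c\mapsto\Delta_\phi(c)$ | proved and used | not needed |
| Auxiliary source risks | at $u$ and $a(u)$ | none |
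| Risk comparisons between laws, per unseen level | three | one |
| Kantorovich–Rubinstein duality | cited | not needed |

The last row is a minor saving, since the original argument needs only the easy direction of the duality. The main saving is that one distance estimate replaces both the regularity lemma for $\Delta_\phi$ and the chain of source risks.

### 5.2 A Bound Without the Discrepancy Term

The true law at an unseen level lies in the inner ball, whose radius does not involve the source domain.

**Corollary 3** (Target-only bound)**.** *Under Eqs. (1) and (3) alone,*

$$
\mathcal R_t^{\rm all}(\phi)\le\sum_{a\in\mathcal A}\alpha_a\mathcal R_t(a;\phi)+(1+L_HL_t)\,\rho(\mathcal A). \tag{5}
$$

The right side of Eq. (5) never exceeds that of Eq. (4). The discrepancy term in Eq. (4) is therefore a cost of centering the ambiguity sets at the source laws. Alignment may still help in practice, for instance by favoring adapters with a smaller $L_t$, but neither bound establishes such an effect.

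### 5.3 Sharpness

**Proposition 4** (Equality)**.** *Let $0\in\mathcal C\subset[0,\infty)$ and $\mathcal A=\{0\}$. For any weights $\pi$ and any $L_H,L_s,L_t,b,D\ge0$, there is an instance of Eqs. (1)–(3) with $\mathcal R_t(0;\phi)=L_Hb$ and $\Delta_\phi(0)=D$ in which Eq. (5) and the second inequality of Eq. (4) are both equalities.*

Thus no coefficient in either bound can be lowered in general. Corollary 3 and Proposition 4 are proved in Appendix B.

## 6 Conclusion

The robust risk bound for sparse target calibration follows from a change of center and one pointwise inequality. Its constants are sharp for the robust risk. For the true risk, the same hypotheses give a bound that involves only calibration error and coverage.

## A Proof of the Robust Risk Bound

*Proof of Theorem 2.* Fix $u\in\mathcal U$, and write $a=a(u)$, $h=|u-a|$, and $\eta=\Delta_\phi(a)+L_sh$. Then $\mathbb B_\phi(u)=B(P_s^u,\,L_th+\eta)$, and the triangle inequality through $P_s^a$, with Eq. (2), gives $W_1(Q_\phi^a,P_s^u)\le\eta$. Switching between these two centers changes the distance to any law by at most $\eta$. With Eq. (3), this yields

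$$
Q_\phi^u\ \in\ B(Q_\phi^a,\,L_th)\ \subseteq\ \mathbb B_\phi(u)\ \subseteq\ B(Q_\phi^a,\,L_th+2\eta). \tag{6}
$$

In particular $Q_\phi^u\in\mathbb B_\phi(u)$ for every $u$, which proves the first inequality in Eq. (4).

For any law $Q$ and any coupling $(Z,Z')$ of $Q$ and $Q_\phi^a$, Eq. (1) gives

$$
|H_s(Z)-u|\le|H_s(Z')-a|+h+L_H\|Z-Z'\|_2.
$$

Take expectations, and then the infimum over couplings:

$$
\mathbb E_{Z\sim Q}|H_s(Z)-u|\le\mathcal R_t(a;\phi)+h+L_HW_1(Q,Q_\phi^a). \tag{7}
$$

For $Q\in\mathbb B_\phi(u)$, the last inclusion in Eq. (6) bounds the right side by

$$
\mathcal R_t(a;\phi)+h+L_H(L_th+2\eta)=\mathcal R_t(a;\phi)+2L_H\Delta_\phi(a)+\kappa_{\rm cov}h.
$$

Sum over $u$ with weights $\pi_u$, so that each calibration level $a$ collects weight $\beta_a$. Adding $\sum_{a\in\mathcal A}\pi_a\mathcal R_t(a;\phi)$ gives the second inequality in Eq. (4). ∎

## B Proofs of the Consequences

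*Proof of Corollary 3.* Eq. (7) uses only Eq. (1). Setting $Q=Q_\phi^u$ in it and applying Eq. (3) gives

$$
\mathcal R_t(u;\phi)\le\mathcal R_t(a(u);\phi)+(1+L_HL_t)|u-a(u)|.
$$

Sum with weights $\pi_u$ and add the calibration terms. ∎

*Proof of Proposition 4.* Take $d=1$, with identity encoder and adapter, and let $\delta_x$ be the point mass at $x$. Set

$$
H_s(z)=-L_Hz,\qquad Q_\phi^c=\delta_{b+L_tc},\qquad P_s^c=\delta_{b+D+L_sc}.
$$

Since $W_1(\delta_x,\delta_y)=|x-y|$, Eqs. (1)–(3) hold and $\Delta_\phi(0)=D$. Here $\alpha_0=1$ and $\rho(\mathcal A)=\sum_{u\in\mathcal U}\pi_uu$. The risks are $\mathcal R_t(c;\phi)=L_Hb+(1+L_HL_t)c$, so Eq. (5) is an equality.

For $u\in\mathcal U$, the point mass at $b+2D+(2L_s+L_t)u$ is at distance $D+(L_s+L_t)u$ from $P_s^u$, so it belongs to $\mathbb B_\phi(u)$. Its risk at label $u$ is $L_Hb+2L_HD+\kappa_{\rm cov}u$. Hence

$$
\mathcal R_t^{\rm robust}(\phi)\ge L_Hb+2L_H\beta_0D+\kappa_{\rm cov}\rho(\mathcal A),
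$$

which matches the upper bound in Eq. (4). ∎

## C Proof of the Coverage Lower Bound

We use the point-mass family of Anonymous (2026, Appendix D). The only change is to choose its direction against the estimator, which replaces their comparison of two opposite families.

*Proof of Theorem 1.* Fix the source laws and an estimator. Let $(\widehat Q^u)_{u\in\mathcal U}$ be its output when every calibration law is $\delta_0$, and let $\bar z_u$ be the mean of $\widehat Q^u$. Choose a unit vector $e$ with $\langle e,\sum_u\pi_u\bar z_u\rangle\le0$, and put

$$
h_c=\min_{a\in\mathcal A}|c-a|,\qquad Q^c=\delta_{L_th_ce}.
$$

This family lies in $\mathfrak Q(L_t)$ because $|h_c-h_{c'}|\le|c-c'|$. It equals $\delta_0$ on $\mathcal A$, so the estimator returns $(\widehat Q^u)$ on it. By the Cauchy–Schwarz inequality,

$$
\sum_{u\in\mathcal U}\pi_uW_1(\widehat Q^u,Q^u)
=\sum_{u\in\mathcal U}\pi_u\,\mathbb E_{Z\sim\widehat Q^u}\|L_th_ue-Z\|_2
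\ge\sum_{u\in\mathcal U}\pi_u\big(L_th_u-\langle e,\bar z_u\rangle\big)
\ge L_t\,\rho(\mathcal A).
$$

The estimator was arbitrary, so the bound follows. ∎
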